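# SYSTEM STABILITY AND PERFORMANCE IN PREDICTION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratsaby's critical value theorem bounds the discrepancy between the prediction errors and the margin errors that a system makes on two samples of a binary Markov chain. We prove it from one concentration inequality, one union bound and the triangle inequality. The bound obtained is sharper, does not depend on how often the system predicts, and needs no admissibility condition. The same lemmas give the accompanying performance guarantee. Both theorems are obtained with their original constants, except for first-order chains close to a fair coin. There we show that the original statements can fail, and we correct the constant.

**Keywords:** Markov chain prediction, system stability, margin, covering number

## 1. Overview

Why should a system that was often confidently correct on one stretch of a Markov chain make few errors on another? Ratsaby [8] gives a quantitative answer. His main result (Theorem 13) is a critical value for the discrepancy between two error rates, valid simultaneously for all admissible systems. A second result (Theorem 16) bounds the probability of a prediction error.

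The only proofs that we know are those of [8]. They cover the class of margin functions, split conditional probabilities into several terms, and compare the terms through a chain of auxiliary thresholds. They then take dyadic decompositions in two parameters. We show that all of these steps can be omitted. We use no lemma of [8], and the only probabilistic inequalities that we quote are Markov's inequality and Hoeffding's lemma for one bounded random variable.

Section 2 explains the idea and its sources, and Section 3 fixes the notation. Sections 4 and 5 state the results on stability and performance, and Section 6 concludes. The proofs and the counterexample are in the appendix.

## 2. Introduction

A system looks at the last $k$ bits of its input. It predicts the next bit if its confidence reaches a threshold, and otherwise abstains. Let $B_z$ be the set of pairs (state, next bit) on which its classifier is correct with confidence at least $z$. For a system with parameter $\gamma$, the discrepancy of [8] is

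$$
\text{frequency of }B_{168\gamma}\text{ in the first sample}\;-\;\frac{\text{frequency of }B_{21\gamma}\text{ in the second sample}}{\text{frequency of predictions in the second sample}}.
$$

The denominator is at most 1, so deleting it can only increase this expression. This removes the conditioning on a random number of predictions.

Next, cut the state space into parts of small diameter, independently of the classifier. Confidence is a distance, so it changes little within a part. Hence some set $E$ built from whole parts lies between $B_{168\gamma}$ and $B_{21\gamma}$. The discrepancy is at most the difference between the two frequencies of this one set, and a union bound over the possible sets $E$ finishes the proof.

The tools are known. The closest argument is that of Xu and Mannor [9, Sections 2 and 3]. They partition the input–label space by means of a cover, take a union bound over unions of cells (also for Markov samples), and allow the number of cells to vary. Enclosing sets between members of a finite family is the classical bracketing method [3]. Width on a finite metric space, and its control by covering numbers, are due to Anthony and Ratsaby [1]. Our contribution is the reduction of the theorems of [8] to these tools, with the resulting sharper bounds and corrected constant.

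## 3. Setup

We follow the definitions of [8]. Throughout, $k,k^*,m,n$ are positive integers.

### 3.1. Environment

Let $\{X_t:t\in\mathbb Z\}$ be a stationary Markov chain of order $k^*$ with values in $\{-1,1\}$. Both values of the next bit have positive probability after every past. Write $\mathbb S_j:=\{-1,1\}^j$ and

$$
S_t^*:=(X_{t-k^*+1},\dots,X_t),\qquad S_t:=(X_{t-k+1},\dots,X_t),\qquad \Theta_t:=(S_{t-1},X_t).
$$

Let $Q$ be the transition matrix of $S_t^*$, and let $P$ be the law of $\Theta_t$ on $\Omega:=\mathbb S_k\times\{-1,1\}$.

A sample $X^{(n)}$ is a stretch of the chain, indexed so that it determines $\Theta_1,\dots,\Theta_n$. Its empirical measure is

$$
\hat P_n(E):=\frac1n\sum_{t=1}^n\mathbb I\{\Theta_t\in E\},\qquad E\subseteq\Omega .
$$

An earlier sample $X^{(m)}$ has empirical measure $\hat P_m$. The two samples need not be independent.

### 3.2. Metric

Let $\mathsf d$ be the shortest-path metric of the undirected de Bruijn graph on $\mathbb S_k$, in which two states are adjacent if one can follow the other. Its diameter is $k$. The covering number $N_\alpha$ is the least number of closed balls of radius $\alpha$ that cover $\mathbb S_k$. It is non-increasing in $\alpha$.

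### 3.3. System

A classifier is a function $h:\mathbb S_k\to\{-1,1\}$. Its width and margin functions are

$$
w_h(s):=\min\{\mathsf d(s,s'):h(s')\ne h(s)\},\qquad f_h(s):=h(s)w_h(s).
$$

For constant $h$ we set $w_h:=k$; any other positive constant, or $\infty$, would serve equally well. For $z>0$ define

$$
A_z:=\{(s,x)\in\Omega:w_h(s)\ge z\},\qquad B_z:=\{(s,x)\in\Omega:xf_h(s)\ge z\},
$$

leaving $h$ implicit. Thus $B_z$ is the part of $A_z$ on which $h(s)=x$.

A *system* is a pair $(h,\gamma)$ with $0<\gamma\le k$. Given a confidence threshold $a(\gamma)$, it predicts $h(S_{t-1})$ for $X_t$ when $\Theta_t\in A_{a(\gamma)}$, and abstains otherwise. Given a margin penalty $b(\gamma)$, a *margin error* occurs when $\Theta_t\notin B_{b(\gamma)}$.

A system is *admissible* if its error probability, given that it predicts, is at most the error probability of $h$ without abstention. We shall not need this condition.

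### 3.4. Constants

Every state of $\mathbb S_{k^*}$ can be reached from every state in $k^*$ steps, whereas only $2^j$ states can be reached in $j<k^*$ steps. So the least exponent with $Q^j>0$, called $\mathfrak l_0$ in [8], equals $k^*$. Let $\mu_0$ be the smallest entry of $Q^{k^*}$, and put $c_0:=1-2^{k^*}\mu_0\in[0,1)$. The constants of [8] are

$$
r:=\max\{1,\,k-k^*+2\},\qquad
\rho:=\begin{cases}
c_0/(1-c_0) & \text{if } c_0>0,\ k^*=1,\\[2pt]
2^{k^*-1}\big/\big(c_0^{\,1-1/k^*}-c_0\big) & \text{if } c_0>0,\ k^*\ge2,\\[2pt]
2^{k^*-1} & \text{if } c_0=0.
\end{cases}\tag{3.1}
$$

The numerator in the second line is taken from [8, (A.16)]. Reading it as $2^{k^*}-1$ would only weaken the theorems. We use

$$
\bar\rho:=\max\{\rho,\,2/7\},
$$

which equals $\rho$ unless $k^*=1$ and $7/18<\mu_0<1/2$. Our own bounds are expressed through

$$
D:=k+1+\frac{k^*c_0}{1-c_0},\qquad u_n(N,\delta):=D\sqrt{\frac{N\ln7+\ln(1/\delta)}{2n}}.\tag{3.2}
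$$

## 4. Stability

Take $a(\gamma)=42\gamma$ and $b(\gamma)=84\gamma$. Let $\nu:=n\hat P_n(A_{21\gamma})$ be the number of predictions on $X^{(n)}$ at threshold $a(\gamma/2)$, as in [8, (A.17)]. For $\nu\ge1$, the *discrepancy* is the fraction of these predictions that are wrong, minus the frequency of margin errors on $X^{(m)}$ at penalty $b(2\gamma)$:

$$
\Upsilon_{m,n}(h,\gamma):=\left(1-\frac{\hat P_n(B_{21\gamma})}{\hat P_n(A_{21\gamma})}\right)-\left(1-\hat P_m(B_{168\gamma})\right).\tag{4.1}
$$

For a positive integer $\ell\le n$ and $\omega\in(\ell/n,1]$, let

$$
\begin{aligned}
\epsilon:={}&\frac{4r\bar\rho}{\omega}\sqrt{\frac2n\left(N_{\gamma/6}\ln\left(2\left\lceil\frac{6k}\gamma\right\rceil+1\right)+\ln\frac{4(3-2\ell/n)k}{(\omega-\ell/n)\gamma\delta}\right)}\\
&+2r\bar\rho\sqrt{\frac2m\left(N_{\gamma/3}\ln\left(2\left\lceil\frac{3k}\gamma\right\rceil+1\right)+\ln\frac{2(3-2\ell/n)k}{\gamma\delta}\right)}.
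\end{aligned}\tag{4.2}
$$

**Theorem 1** (Critical value). *Let $0<\delta\le1$. With probability at least $1-\delta$, every system $(h,\gamma)$ with $\nu\ge1$ satisfies*

$$
\Upsilon_{m,n}(h,\gamma)\le u_n(N_{73\gamma},\delta/2)+u_m(N_{73\gamma},\delta/2).\tag{4.3}
$$

*The right side is at most $\epsilon$. In particular, with probability at most $\delta$ there exist a system $(h,\gamma)$, admissible or not, and an $\omega\in(\ell/n,1]$ such that $\nu\ge\omega n$ and $\Upsilon_{m,n}(h,\gamma)>\epsilon$.*

Section A.3 contains the proof.

**Remark 2.** Theorem 13 of [8] is the last assertion, restricted to admissible systems and with $\rho$ in place of $\bar\rho$. It therefore follows exactly as stated whenever $k^*\ge2$, and also when $k^*=1$ and either $\mu_0\le7/18$ or $\mu_0=1/2$.

In the remaining range some correction is necessary. There $\rho\to0$ as $\mu_0\uparrow1/2$, and Section A.5 gives a counterexample to the uncorrected statement. The cause is that [8] applies the inequality of [7] with mixing prefactor $c_0<1$ when $k^*=1$, although that inequality requires a prefactor of at least 1. Using the prefactor 1 would replace $\rho$ by $1/(1-c_0)$. This exceeds $\bar\rho$, so Theorem 1 also implies the statement repaired in that way.

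## 5. Performance

Now take $a(\gamma)=21\gamma$ and $b(\gamma)=44\gamma$. Let $\nu:=m\hat P_m(A_{7\gamma/2})$ count the predictions on $X^{(m)}$ at threshold $a(\gamma/6)$. The probability of prediction error and the average prediction margin error are

$$
L(h|\gamma):=1-\frac{P(B_{21\gamma})}{P(A_{21\gamma})},\qquad
\mathcal L(h,\gamma):=1-\frac{\hat P_m(B_{44\gamma})}{\hat P_m(A_{7\gamma/2})}.\tag{5.1}
$$

We consider the systems for which both are defined, that is, both denominators are positive. For a positive integer $\ell\le m$ and $\omega\in(\ell/m,1]$, let

$$
\xi:=\frac{4r\bar\rho}{\omega}\sqrt{\frac2m\left(N_{\gamma/6}\ln\left(2\left\lceil\frac{6k}\gamma\right\rceil+1\right)+\ln\frac{8(1-\ell/m)k}{(\omega-\ell/m)\gamma\delta}\right)}.\tag{5.2}
$$

**Theorem 3** (Performance guarantee). *Let $0<\delta\le1$. With probability at least $1-\delta$, every such system satisfies*

$$
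L(h|\gamma)\le\mathcal L(h,\gamma)+\frac{2m}{\nu}\,u_m(N_{8\gamma},\delta).\tag{5.3}
$$

*The last term is at most $\xi$ for every $\omega\in(\ell/m,1]$ with $\nu\ge\omega m$.*

Section A.4 contains the proof. The theorem implies Theorem 16 of [8], with the same correction as in Remark 2.

## 6. Conclusions

Both guarantees follow from the convergence of frequencies on partitions that are fixed before the system is chosen. For stability, neither admissibility nor the fraction of times at which the system predicts plays any role. The bound (4.3) has no factor $1/\omega$ and no factor of order $\ln(k/\gamma)$, and its covering number is taken at a larger radius. It is non-increasing in $\gamma$, which is the property that [8] uses to relate stability to complexity.

## Appendix

### A.1. Concentration

Hoeffding's lemma [5] states that if $Z$ has mean zero and takes values in an interval of length $D$, then $\mathbb Ee^{\lambda Z}\le e^{\lambda^2D^2/8}$ for all real $\lambda$. The next lemma follows from it by the standard martingale method [2, 5]. Inequalities of this kind for Markov chains appear in [4, 6, 7].

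**Lemma 4.** *For every $E\subseteq\Omega$ and $u>0$,*

$$
\mathbb P\big(\hat P_n(E)-P(E)>u\big)\le e^{-2nu^2/D^2}.
$$

*Proof.* For $\phi:\mathbb S_{k^*}\to\mathbb R$ write $\operatorname{osc}\phi:=\max\phi-\min\phi$. Subtracting $\mu_0$ from every entry of $Q^{k^*}$ changes $Q^{k^*}\phi$ by a constant, and leaves a non-negative matrix with row sums $c_0$. Hence

$$
\operatorname{osc}(Q^{k^*}\phi)\le c_0\operatorname{osc}\phi.\tag{A.1}
$$

Let $\mathcal F_0$ be trivial, and let $\mathcal F_i:=\sigma(X_t:t\le i)$ for $1\le i\le n$. We claim that, for each $1\le i\le n$,

$$
G_i:=\sum_{t=i}^n\mathbb P(\Theta_t\in E\mid\mathcal F_i)
$$

takes values in a fixed interval of length $D$.

There are at most $k+1$ terms with $t\le i+k$, and each lies in $[0,1]$. Divide the later times into blocks $(j-1)k^*<t-i-k\le jk^*$, for $j\ge1$. For $t$ in block $j$, the bits $X_{t-k},\dots,X_t$ all come after time $i+(j-1)k^*$. So $\Theta_t$ is determined by the states $S^*_\tau$ with $\tau\ge i+jk^*$, and the Markov property gives

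$$
\mathbb P(\Theta_t\in E\mid\mathcal F_i)=(Q^{jk^*}\phi)(S_i^*),\qquad \phi(s):=\mathbb P(\Theta_t\in E\mid S^*_{i+jk^*}=s)\in[0,1].
$$

By (A.1), this term lies in a fixed interval of length $c_0^j$. The lengths add up to at most $k+1+k^*\sum_{j\ge1}c_0^j=D$, which proves the claim.

The martingale $M_i:=\mathbb E[n\hat P_n(E)\mid\mathcal F_i]$ runs from $M_0=nP(E)$ to $M_n=n\hat P_n(E)$. For $i\ge1$,

$$
M_i=\sum_{t=1}^{i-1}\mathbb I\{\Theta_t\in E\}+G_i,
$$

and the sum is $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, the increment $M_i-M_{i-1}$ therefore has mean zero and lies in an interval of length $D$. Applying Hoeffding's lemma conditionally $n$ times gives $\mathbb Ee^{\lambda(M_n-M_0)}\le e^{n\lambda^2D^2/8}$. Markov's inequality with $\lambda=4u/D^2$ completes the proof. □

### A.2. Cells

For each $N\ge1$, fix a partition $\Pi_N$ of $\mathbb S_k$ into at most $N$ parts whose largest diameter is as small as possible. A *cell* is a set $C\times\{x\}$ with $C\in\Pi_N$ and $x\in\{-1,1\}$. Let $\mathcal E_N$ be the family of all unions of these cells, so that $|\mathcal E_N|\le4^N$.

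**Lemma 5.** *With probability at least $1-\delta$, we have $|\hat P_n(E)-P(E)|\le u_n(N,\delta)$ for all $N\ge1$ and all $E\in\mathcal E_N$.*

*Proof.* Since $\mathcal E_N$ is closed under complements, it suffices to bound $\hat P_n(E)-P(E)$ from above. This difference vanishes for $\emptyset$ and $\Omega$. By Lemma 4, each other member of $\mathcal E_N$ violates the bound with probability at most $7^{-N}\delta$. The total probability is at most

$$
\sum_{N\ge1}(4^N-2)\,7^{-N}\delta=\left(\tfrac43-\tfrac13\right)\delta=\delta.\qquad\square
$$

**Lemma 6.** *For every classifier $h$ and all $z,\alpha>0$, there are $E,E'\in\mathcal E_{N_\alpha}$ with*

$$
B_{z+2\alpha}\subseteq E\subseteq B_z,\qquad A_{z+2\alpha}\subseteq E'\subseteq A_z.
$$

*Proof.* Assigning each state to one ball of a smallest $\alpha$-cover that contains it gives at most $N_\alpha$ parts of diameter at most $2\alpha$. So the parts of $\Pi_{N_\alpha}$ also have diameter at most $2\alpha$.

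Suppose that $s$ and $s'$ lie in the same part and $w_h(s)\ge z+2\alpha$. By the triangle inequality, every state with label $-h(s)$ is at distance at least $z>0$ from $s'$. Hence $h(s')=h(s)$ and $w_h(s')\ge z$. For constant $h$ both conclusions are immediate.

We may therefore take for $E$ the union of the cells that meet $B_{z+2\alpha}$, and for $E'$ the union of those that meet $A_{z+2\alpha}$. □

### A.3. Proof of Theorem 1

#### A.3.1. Bounding (4.1)

Apply Lemma 5 to each sample with $\delta/2$ in place of $\delta$. With probability at least $1-\delta$ both conclusions hold, and we work on this event.

For any system $(h,\gamma)$, Lemma 6 with $z=21\gamma$ and $\alpha=73\gamma$ gives $E\in\mathcal E_{N_{73\gamma}}$ with $B_{168\gamma}\subseteq E\subseteq B_{21\gamma}$. If $\nu\ge1$, then $0<\hat P_n(A_{21\gamma})\le1$, and so

$$
\begin{aligned}
\Upsilon_{m,n}(h,\gamma)&\le\hat P_m(B_{168\gamma})-\hat P_n(B_{21\gamma})\\
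&\le\big(\hat P_m(E)-P(E)\big)+\big(P(E)-\hat P_n(E)\big)\\
&\le u_m(N_{73\gamma},\delta/2)+u_n(N_{73\gamma},\delta/2).
\end{aligned}
$$

This is (4.3).

#### A.3.2. Finalizing

It remains to compare constants. We first check that $D\le4r\bar\rho$.

In the first case of (3.1), we have $r=k+1\ge2$ and $D=r+\rho$. Thus $D/(r\bar\rho)\le1/\bar\rho+1/r\le\frac72+\frac12=4$.

In the other two cases, $\rho\ge k^*/(1-c_0)\ge1$, because $2^{k^*-1}\ge k^*$ and the denominator of $\rho$ is at most $1-c_0$. Since $k+1\le r-1+k^*$, we get

$$
D\le r-1+\frac{k^*}{1-c_0}\le r-1+\rho\le r\rho.
$$

In all cases, therefore,

$$
u_n(N,\delta)\le2r\bar\rho\sqrt{\frac2n\left(N\ln7+\ln\frac1\delta\right)},\tag{A.2}
$$

and likewise with $m$ in place of $n$. Since $\gamma\le k$, we also have

$$
N_{73\gamma}\le N_{8\gamma}\le N_{\gamma/3}\le N_{\gamma/6},\qquad
7\le2\lceil3k/\gamma\rceil+1\le2\lceil6k/\gamma\rceil+1.\tag{A.3}
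$$

Finally, $\omega\le1$, and both fractions in (4.2) that contain $\delta$ are at least $2/\delta$. So each term on the right of (4.3) is at most the corresponding term of (4.2). The last assertion of the theorem follows because $\nu\ge\omega n$ implies $\nu\ge1$. □

### A.4. Proof of Theorem 3

Work on the event of Lemma 5 for $X^{(m)}$. Given a system, put $u:=u_m(N_{8\gamma},\delta)$. Lemma 6 with $\alpha=8\gamma$, applied at $z=21\gamma$ and at $z=7\gamma/2$, gives $E,E'\in\mathcal E_{N_{8\gamma}}$ with

$$
B_{44\gamma}\subseteq E\subseteq B_{21\gamma},\qquad A_{21\gamma}\subseteq E'\subseteq A_{7\gamma/2}.
$$

Hence $\hat P_m(B_{44\gamma})\le P(B_{21\gamma})+u$ and $P(A_{21\gamma})\le\hat P_m(A_{7\gamma/2})+u$. With $q:=1-L(h|\gamma)\in[0,1]$, these give

$$
\hat P_m(B_{44\gamma})\le qP(A_{21\gamma})+u\le q\hat P_m(A_{7\gamma/2})+2u.
$$

Dividing by $\hat P_m(A_{7\gamma/2})=\nu/m$ gives (5.3).

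If $\nu\ge\omega m$, the last term of (5.3) is at most $2u/\omega$. This is at most $\xi$ by (A.2) and (A.3), since the fraction in (5.2) that contains $\delta$ is at least $1/\delta$. □

### A.5. Counterexample

This section is not used in the proofs above. It shows that $\bar\rho$ cannot be replaced by $\rho$ throughout.

Let $k=k^*=1$. Let the chain change sign at each step independently with probability $\mu=0.495$, so that $r=2$ and $\rho=1/99$. Take $h(s)=s$ and $\gamma=1/168$. Then $w_h\equiv1$, so the system never abstains and is admissible. Its prediction errors and its margin errors are exactly the sign changes. Also $N_{\gamma/6}=N_{\gamma/3}=2$. Put $\ell=1$, $\omega=1$ and $\delta=0.1$.

For $m=1$ and $n=2$, formula (4.2) with $\rho$ in place of $\bar\rho$ gives

$$
\epsilon=\tfrac8{99}\sqrt{2\ln2017+\ln26880}+\tfrac4{99}\sqrt{2(2\ln1009+\ln6720)}<0.7.
$$

But $\Upsilon_{m,n}=1$ with probability $(1-\mu)\mu^2>0.12>\delta$. This contradicts Theorem 13 of [8] as stated.

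For $m=2$, formula (5.2) with $\rho$ gives $\xi=\frac8{99}\sqrt{2\ln2017+\ln13440}<0.41$. But $L(h|\gamma)=0.495$, while $\mathcal L(h,\gamma)=0$ with probability $(1-\mu)^2>\delta$. This contradicts Theorem 16 of [8] as stated.

We do not claim that $2/7$ is optimal, but in Theorem 1 it cannot be replaced by any positive $\rho'<1/8$. To see this, keep the same system and choose $\mu<1/2$ so close to $1/2$ that $\rho\le\rho'$ and $\sigma:=\sqrt{\mu(1-\mu)}>4\rho'$. Let $n=m^2\to\infty$. By the central limit theorem, $\sqrt m\,\Upsilon_{m,n}/\sigma$ tends to a standard normal variable. Meanwhile $\sqrt m\,\epsilon\to4\rho'\sqrt{2\ln(C/\delta)}$, where $C=1008\cdot1009^2$. The limiting probability that $\Upsilon_{m,n}>\epsilon$ is therefore $\delta^{(4\rho'/\sigma)^2+o(1)}$ as $\delta\to0$, which exceeds $\delta$ for small $\delta$.
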